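# Convexity at no extra charge: the optimal price of corrupted feedback in adversarial convex bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We study bandit convex optimization in $d$ dimensions against an adaptive adversary who can also alter the feedback after seeing each action, subject to a known total budget $C$. For linear losses the optimal additional regret is known to be $\tilde\Theta(dC)$. We show that the same is true for general convex losses. Our algorithm has regret $\tilde O(d^{3/2}\sqrt T+dC)$ with high probability, on every convex body and without smoothness or Lipschitz assumptions.

There are two further results. First, the same algorithm has the small-loss bound $\tilde O(d^{3/2}\sqrt{L^\star}+dC+d^3)$, where $L^\star$ is the loss of the best action. Second, for losses within $\varepsilon$ of convex ones, the regret is $\tilde O(d^{3/2}\sqrt T+d\varepsilon T)$, and the factor $d$ is necessary there too. The approach builds on the negative regret terms of Lee, Luo, Wei and Zhang (2020). The algorithm is explicit, but its running time is exponential in $d$.

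## 1 Introduction

In bandit convex optimization, a learner repeatedly picks a point in a convex body and sees one value of a convex loss chosen by an adversary [9]. Regret $\mathrm{poly}(d)\sqrt T$ is achievable [5, 10, 12], because convexity lets the learner bound the loss of distant actions from observations near its current one. This extrapolation is fragile. A small change in an observation becomes a large change in the estimated loss of a distant action, so a little tampering can hide the best action.

The standard model of tampering gives the adversary a budget $C$ on the total change to the observations [16]. The corruption is called *strong* if it is chosen after the action is seen. For linear losses this model is now understood. An additional $\Omega(dC)$ regret is unavoidable [3], and $\tilde O(d\sqrt T+dC)$ is achievable in the stochastic case [11]. In the adversarial case, Liu et al. [15] obtained $\tilde O(\sqrt{d^3T}+dC)$, which Di and Gu [8] recently improved to $\tilde O(d\sqrt T+dC)$.

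These results rely on estimating a $d$-dimensional loss vector, and a convex loss has no such parameter. To our knowledge, no bound of the form $\mathrm{poly}(d)(\sqrt T+C)$ has been proved for adversarial convex losses, and the right coefficient of $C$ was open.

In this work we determine that coefficient up to logarithmic factors: it is $d$, as for linear losses. Our algorithm has regret $\tilde O(d^{3/2}\sqrt T+dC)$ with high probability against an adaptive adversary with strong corruption (Theorem 3.5).

The guarantee is also data-dependent. Without knowing the total loss $L^\star$ of the best action, the algorithm has regret $\tilde O(d^{3/2}\sqrt{L^\star}+dC+d^3)$. We know of no earlier $\sqrt{L^\star}$ bound for general convex bandits, even when $C=0$.

Finally, the result covers losses that are only approximately convex (Section 4). In linear bandits, a uniformly bounded deviation from the model is cheaper than strong corruption, with price $\sqrt d$ rather than $d$ [15]. In convex bandits the two prices coincide.

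**Techniques.** Our starting point is the idea of Lee et al. [14]. They record how large the loss estimator has ever been at each action, and arrange for the regret against that action to contain a negative term proportional to the record. For linear bandits they lift the problem to $\mathbb R^{d+1}$, keep the record in a matrix, update it when an eigenvalue test fires, and count the updates with a determinant. Their negative term cancels the fluctuations of the estimator. Ours must also cancel corruption, whose effect is at most $C$ times the same record.

Reaching the coefficient $d$ for convex losses takes two new ingredients. The first is a potential that buys the negative term one direction at a time and does not need the estimated losses to be convex. The second is a sampling scheme for an arbitrary distribution $p$ over actions. It yields an estimator that lower bounds the loss everywhere, relative to the learner's own loss, and whose range is $\tilde O(d)$ on average under $p$.

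**Related work.** Without corruption, Bubeck et al. [5] obtained regret $\tilde O(d^{9.5}\sqrt T)$ and introduced increasing learning rates. Lattimore [12] obtained $\tilde O(d^{2.5}\sqrt T)$ nonconstructively, and Fokkema et al. [10] obtained $\tilde O(d^{3.5}\sqrt T)$ efficiently. The analyses in [5, 10] can plausibly be adapted to corruption with some larger power of $d$. The uncorrupted worst-case rate is a separate and active question, and we claim no priority for that special case. Lee et al. [14] mention smooth convex bandits as a possible application but do not consider corruption. Budgeted perturbations of linear losses are also studied in [6], and offline optimization of approximately convex functions in [2, 17].

Several of our tools have precedents. Lemma 3.2 is a variant of the Gaussian quadratic surrogate of [10, 13], which descends from [5]. The iteration in Lemma 3.1 is a truncated form of the iteration for $\ell_1$ Lewis weights [7]. Learning rates inversely proportional to a scale come from multi-scale online learning [4]. A growing matrix bonus paid for by a log-determinant was used for corrupted linear bandits in [15].

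**Structure and notation.** Section 2 introduces the potential on a finite action set. Section 3 treats convex bandits, and Section 4 treats approximately convex losses and lower bounds. All proofs are in the appendices. We write $\|x\|$ for the Euclidean norm, $\|x\|_A=\sqrt{x^\top Ax}$, and $\mathbb E_p[a_x]=\sum_xp_xa_x$. The largest eigenvalue is $\lambda_{\max}$, and $\tilde O$ hides logarithmic factors.

## 2 Finitely many actions: an illustrating example

Let $\mathcal N$ be a finite set. Fix $m\ge\max\{1,\ln|\mathcal N|\}$ and $\beta>0$, and put $\eta=m/\beta$. Given cumulative losses $L\in\mathbb R^{\mathcal N}$ and positive *scales* $\rho\in\mathbb R^{\mathcal N}$, let $\Phi=\Phi(L,\rho)$ be the unique number for which the weights

$$
w_x=\exp\Big(m-\frac{\eta\,(L_x-\Phi)}{\rho_x}\Big) \tag{1}
$$

sum to one. Let $p=p(L,\rho)$ be the distribution with $p_x\propto w_x/\rho_x$.

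**Lemma 2.1.** *The potential has the following properties.*

*(a) $L_x\ge\Phi(L,\rho)+\beta\rho_x$ for every $x$. Also $\Phi(0,\rho)\ge-2\beta\max_x\rho_x$.*

*(b) Suppose $\mathbb E_p[\ell_x]=0$, and put $\Delta=4\eta\,\mathbb E_p[\ell_x^2/\rho_x]$. If $\eta|\ell_x|\le\rho_x/2$ and $\eta\Delta\le\rho_x$ for all $x$, then $\Phi(L+\ell,\rho)\ge\Phi(L,\rho)-\Delta$.*

*(c) Suppose $18\le\rho_x\le e^{2m}/|\mathcal N|$ for all $x$. Let $\gamma\in[0,1]^{\mathcal N}$ satisfy $\mathbb E_p[\rho_x\gamma_x]\le1$, and put $\rho'_x=\rho_x\sqrt{1+\gamma_x/m}$. Then $\Phi(L,\rho')\ge\Phi(L,\rho)-36\beta/m$.*

When every loss vector is centered as in (b), the regret against $x$ is $-L_x$. Part (a) bounds it by $-\Phi-\beta\rho_x$. The last term plays the role of the negative term in [14]. There it comes from increasing the learning rate, and here it comes from the offset $m$ in (1). Part (c) says that a scale can be raised cheaply while the affected actions have small probability.

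To see how this handles corruption, consider a bandit with $N$ arms. This informal calculation is not used later. Whenever $p_i\rho_i<1$, apply (c) with $\gamma$ the indicator of arm $i$. The importance weight $1/p_i$ then never exceeds $\rho_i$, so corruption shifts $L_i$ by at most $C\rho_i$. The negative term absorbs this shift once $\beta\gtrsim C$. Raising all the scales to $\mathrm{poly}(T)$ takes $\tilde O(Nm)$ steps and costs $\tilde O(N\beta)$. The price of corruption is therefore $\tilde O(NC)$.

For convex bandits, $\mathcal N$ will be an exponentially large net. Our task is to replace $N$ by $d$.

## 3 Generalization to convex bandits

Let $\Omega\subset\mathbb R^d$ be a convex body and let $T\ge2$. In round $t$, the adversary picks a convex function $f_t:\Omega\to[0,1]$ based on the past, and the learner simultaneously picks $X_t\in\Omega$. A clean observation $y_t\in[0,1]$ is generated. Its conditional mean, given everything so far including the learner's coins, is $f_t(X_t)$. The noiseless case $y_t=f_t(X_t)$ is included.

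The adversary sees all of this and reports $\tilde y_t\in[0,1]$, subject to

$$
\sum_{t=1}^T|\tilde y_t-y_t|\le C .
$$

The learner knows $C$ and observes only $\tilde y_t$. The regret is

$$
\mathrm{Reg}=\sum_{t=1}^Tf_t(X_t)-L^\star,\qquad L^\star=\inf_{u\in\Omega}\sum_{t=1}^Tf_t(u).
$$

We write $\mathbb E_t$ for the expectation given $f_t$ and the history before round $t$.

By John's theorem [1], after an affine change of coordinates $\Omega$ contains the unit ball and lies in the ball of radius $d$, both centered at the origin. Let $\Omega'=(1-1/T)\Omega$. Let $\mathcal N$ consist of a maximal $T^{-2}$-separated subset of $\Omega'$ together with the points $\pm e_i/2$. Then $|\mathcal N|\le(1+2dT^2)^d+2d$. For a confidence level $\delta\in(0,1)$, set

$$
D=9(d+1),\quad \bar\rho=100D^2T,\quad \omega=4\sqrt{\ln(1200\,dT^2\bar\rho)},\quad G=54\omega^2,\quad m=\ln\frac{T|\mathcal N|\bar\rho}{\delta}.
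$$

**Controlling the scales.** As in [14], we lift each action to $\mathbf x=(x,1)\in\mathbb R^{d+1}$. The scales are $\rho_x=\|\mathbf x\|_B$, where the matrix $B$ starts at $\mathrm{diag}(1,\dots,1,D^2)$ and only grows. For $A\succeq0$, define

$$
r^A_x=\max\{D,\|\mathbf x\|_A\},\qquad \mathcal T_p(A)=\Big(\mathbb E_p\big[\mathbf x\mathbf x^\top/r^A_x\big]\Big)^{-1}.
$$

The inverse exists because $p$ has full support and $\mathcal N$ affinely spans $\mathbb R^d$. Note that $r^B=\rho$.

The analogue of the condition $1/p_i\le\rho_i$ is $\mathcal T_p(B)\preceq B$. If it fails, then $\mathcal T_p(B)^{-1}\not\succeq B^{-1}$, so some $z\in\mathbb R^{d+1}$ satisfies

$$
z^\top B^{-1}z=1,\qquad \mathbb E_p\big[\langle z,\mathbf x\rangle^2/\rho_x\big]<1. \tag{2}
$$

We then add $zz^\top/m$ to $B$, and call this a *raise*. A raise is covered by Lemma 2.1(c), and it multiplies $\det B$ by $1+1/m$. Hence there are only $\tilde O(dm)$ raises while the scales are polynomially bounded.

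The scales remember the whole past, so their mean under the current $p$ may be large. For exploration we shrink them to *local scales* $r_x$.

**Lemma 3.1.** *Suppose $\mathcal T_p(B)\preceq B$. Starting from $A=B$, the iteration $A\leftarrow\mathcal T_p(A)$ reaches $\mathbb E_p[r^A_x]\le2D$ in finitely many steps. For that $A$, let $r=r^A$, $\mu=\mathbb E_p[x]$ and $M=\mathbb E_p[(x-\mu)(x-\mu)^\top/r_x]$. Then for all $x\in\mathcal N$,*

$$
D\le r_x\le\rho_x\qquad\text{and}\qquad\|x-\mu\|_{M^{-1}}\le r_x .
$$

**Controlling the curvature.** Exploring around $\mu$ costs something when the loss is curved. The next lemma shows that the same curvature raises the loss of distant points.

**Lemma 3.2.** *Let $F:\mathbb R^d\to\mathbb R$ be convex and $\Lambda$-Lipschitz, and let $Z$ be standard Gaussian. Put $g=\mathbb E[F(Z)Z]$ and $H=\mathbb E[F(Z)(ZZ^\top-I)]$. If $\omega\ge1$, $0<\lambda\le\frac12$ and $\lambda\|v\|\le\frac1{2\omega}$, then*

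$$
F(v)\ \ge\ \mathbb E F(Z)+\langle g,v\rangle+\frac\lambda4v^\top Hv-2\operatorname{tr}H-\Lambda e^{-\omega^2/2}(\|v\|+d).
$$

We apply the lemma with a different $\lambda$ for each action. Let

$$
\Sigma=\frac{M}{(16\omega)^2},\qquad v_x=\Sigma^{-1/2}(x-\mu),\qquad \lambda_x=\frac1{32\omega^2r_x}. \tag{3}
$$

These definitions and Lemma 3.1 give

$$
\|v_x\|\le16\omega r_x,\qquad \lambda_x\|v_x\|\le\frac1{2\omega},\qquad \mathbb E_p[v_x]=0,\qquad \mathbb E_p[\lambda_xv_xv_x^\top]=8I. \tag{4}
$$

By the last identity, the gain $\frac{\lambda_x}4v_x^\top Hv_x$ averages under $p$ to exactly the exploration cost $2\operatorname{tr}H$, whatever $H$ is. This is why we weight by $1/r_x$.

Algorithm 1 plays a clipped version of the Gaussian point $\mu+\Sigma^{1/2}Z$ and estimates the linear and quadratic terms of Lemma 3.2.

---

**Algorithm 1.** Convex bandits with lifting and growing scales

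The algorithm runs in epochs, starting with $V=(C+m)^2/m$. At the start of each epoch, set

$$
\beta=64G\sqrt{mV},\qquad \eta=m/\beta,\qquad L=0,\qquad B=\mathrm{diag}(1,\dots,1,D^2).
$$

The symbols $\rho_x=\|\mathbf x\|_B$ and $p=p(L,\rho)$ always refer to the current $L$ and $B$. In each round $t$:

1. While $\lambda_{\max}(\mathcal T_p(B)-B)>0$, pick $z$ as in (2) and set $B\leftarrow B+zz^\top/m$. If a raise makes $\max_x\rho_x>\bar\rho$, *abort* and play $0$ in all remaining rounds.
2. Compute $r,\mu,M$ as in Lemma 3.1, and $\Sigma,v_x,\lambda_x$ as in (3).
3. Draw a standard Gaussian $Z\in\mathbb R^d$. Let $\zeta_x$ be $\langle v_x,Z\rangle$ clipped to $[-\omega\|v_x\|,\omega\|v_x\|]$. Play
$$X_t=\mu+\tfrac18\,\mathbb E_p[\lambda_x\zeta_x(x-\mu)].$$
4. Put $k_x=\zeta_x+\frac{\lambda_x}4(\zeta_x^2-\|v_x\|^2)$ and $\bar k_{t,x}=k_x-\sum_{x'}p_{x'}k_{x'}$. Observe $\tilde y_t$, and set $L_x\leftarrow L_x+\tilde y_t\bar k_{t,x}$ for all $x$.
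5. If the reports $\tilde y$ in this epoch sum to at least $V$, double $V$ and start a new epoch.

---

**Lemma 3.3.** *In every round played before an abort, $X_t\in\Omega'$, and for all $x\in\mathcal N$,*

$$
|\bar k_{t,x}|\le Gr_x\qquad\text{and}\qquad \mathbb E_t[y_t\bar k_{t,x}]\le f_t(x)-\mathbb E_t[f_t(X_t)]+\frac1T .
$$

**Lemma 3.4.** *At every moment of an epoch, including just after a raise that causes an abort,*

$$
\Phi(L,\rho)\ge-R,\qquad\text{where } R=17\beta D\ln(4\bar\rho).
$$

By Lemma 3.3, corruption changes $L_x$ by at most $GC\rho_x$. The random fluctuations of $L_x$ are also proportional to $\rho_x$. The negative term $-\beta\rho_x$ cancels both, and what remains is $R=\tilde O(d\beta)$. This gives our main result.

**Theorem 3.5.** *Let $\iota=\ln(2dT)$, so that $m=O(d\iota+\ln(1/\delta))$. With probability at least $1-\delta$, Algorithm 1 satisfies both*

$$
\mathrm{Reg}=O\Big(d\iota^2\big(\sqrt{mT}+C\big)\Big)=\tilde O\big(d^{3/2}\sqrt T+dC\big)
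$$

*and*

$$
\mathrm{Reg}=O\Big(d\iota^2\big(\sqrt{mL^\star}+C\big)+d^2\iota^4m\Big)=\tilde O\big(d^{3/2}\sqrt{L^\star}+dC+d^3\big).
$$

*The constants in $O(\cdot)$ are universal.*

## 4 Generalization to approximately convex losses

Call $g:\Omega\to[0,1]$ *$\varepsilon$-convex* if $\sup_\Omega|g-f|\le\varepsilon$ for some convex $f:\Omega\to[0,1]$. Suppose that the learner suffers and observes $g_t(X_t)$, where each $g_t$ is $\varepsilon$-convex. This is the model of Section 3 with $y_t=f_t(X_t)$, $\tilde y_t=g_t(X_t)$ and $C=\varepsilon T$. The regrets for $(g_t)$ and $(f_t)$ differ by at most $2\varepsilon T$, so Theorem 3.5 gives the following.

**Corollary 4.1.** *Against adaptively chosen $\varepsilon$-convex losses, Algorithm 1 with $C=\varepsilon T$ has regret $\tilde O(d^{3/2}\sqrt T+d\varepsilon T)$ with high probability.*

The coefficient $d$ is optimal up to logarithmic factors in both Theorem 3.5 and Corollary 4.1.

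**Theorem 4.2.** *Every learner is subject to the following lower bounds, even with noiseless feedback.*

*(a) Let $d\ge4$ and $\Omega=\{x\ge0:\sum_ix_i\le1\}$. There is a fixed affine loss with $L^\star=0$, and a corruption strategy with budget $C$, such that with probability at least $\frac12$,*
$$\mathrm{Reg}\ge\tfrac12\min\{T,\lfloor dC/2\rfloor\}.$$

*(b) Let $\Omega$ be the unit ball, $d\ge8\ln(2T)$ and $\varepsilon\le(\ln(2T)/d)^2$. There is a fixed $\varepsilon$-convex loss on which, with probability at least $\frac12$, the regret is at least*
$$\frac{d\varepsilon T}{8\ln(2T)}.$$

Part (a) is the known argument for linear bandits [3]. Part (b) is a regret version of the phenomenon that Risteski and Li [17] found in offline optimization. We include short proofs of both.

## 5 Conclusions

A negative regret term that tracks the largest past range of the estimator makes convex bandits as robust to corruption as linear bandits. The same argument gives small-loss bounds and the optimal price of approximate convexity.

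Two limitations remain. Algorithm 1 works on a net of $(dT)^{O(d)}$ points, and we do not know whether the coefficient $d$ can be attained in polynomial time. The algorithm also needs an upper bound on $C$. Under strong corruption such knowledge is needed already for linear losses [3, 11], but adapting to an unknown $\varepsilon$ in Corollary 4.1 may be possible.

## A Omitted details for Section 2

### A.1 Proof of Lemma 2.1

The sum of the weights (1) is continuous and strictly increasing in $\Phi$, with range $(0,\infty)$. So the potential is well defined. Moreover, to show that a new potential is at least $\phi$, it suffices to show that the new weights evaluated at $\phi$ sum to at most one.

Let $S=\sum_xw_x/\rho_x$, so that $w_x=Sp_x\rho_x$. We use the inequality $e^{-c}\le1-c/2$ for $c\in[0,1]$.

**(a)** The first claim is the inequality $w_x\le1$. For the second, some $x$ has $w_x\ge1/|\mathcal N|\ge e^{-m}$. When $L=0$, this reads $\Phi\ge-2\beta\rho_x$.

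**(b)** Put $a_x=\eta\ell_x/\rho_x\in[-\frac12,\frac12]$ and $c_x=\eta\Delta/\rho_x\in[0,1]$. The new weights at $\Phi-\Delta$ are $w_xe^{-a_x-c_x}$. Since $e^{-a_x}\ge\frac12$,

$$
e^{-a_x-c_x}\le e^{-a_x}(1-c_x/2)\le1-a_x+a_x^2-c_x/4 .
$$

The new weights therefore sum to at most

$$
1+S\eta\Big(-\mathbb E_p[\ell_x]+\eta\,\mathbb E_p[\ell_x^2/\rho_x]-\Delta/4\Big)=1 .
$$

**(c)** Put $u_x=\eta(L_x-\Phi)/\rho_x\ge m$, so that $w_x=e^{m-u_x}$. Put $s_x=1-\rho_x/\rho'_x$. Then $0\le s_x\le\gamma_x/(2m)\le\frac12$, and convexity of the exponential gives

$$
e^{u_xs_x}-1\le\gamma_xe^{u_x/(2m)}.
$$

If $u_x\le3m$, then $w_xe^{u_x/(2m)}\le e^{3/2}w_x$. Otherwise $w_xe^{u_x/(2m)}=e^{m-u_x(1-1/(2m))}\le e^{3/2-2m}$. Hence

$$
\sum_xw_xe^{u_xs_x}\le1+e^{3/2}\Big(\sum_xw_x\gamma_x+|\mathcal N|e^{-2m}\Big)\le1+9S .
$$

The last step uses $\sum_xw_x\gamma_x=S\,\mathbb E_p[\rho_x\gamma_x]\le S$ and $|\mathcal N|e^{-2m}\le1/\max_x\rho_x\le S$.

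Now let $c_x=36/\rho_x\le2$. The new weight of $x$ at $\Phi-36/\eta$ is

$$
w_xe^{u_xs_x}e^{-c_x(1-s_x)}\le w_xe^{u_xs_x}(1-c_x/4)\le w_xe^{u_xs_x}-w_xc_x/4 .
$$

Since $\sum_xw_xc_x/4=9S$, the new weights sum to at most one. Finally, $36/\eta=36\beta/m$. ∎

## B Omitted details for Section 3

### B.1 Preliminaries

**Extension.** Let $f:\Omega\to[0,1]$ be convex. The ball of radius $1/T$ around any point of $\Omega'$ lies in $\Omega$. So all subgradients of $f$ at points of $\Omega'$ have norm at most $T$. The supremum of the corresponding tangent planes is a convex, $T$-Lipschitz function $f^{\rm ext}$ on $\mathbb R^d$ that agrees with $f$ on $\Omega'$.

**Discretization.** For $u\in\Omega$, convexity gives $f((1-1/T)u)\le f(u)+1/T$. Moving from $(1-1/T)u$ to the nearest point of $\mathcal N$ adds at most $T\cdot T^{-2}$. Therefore

$$
\min_{x\in\mathcal N}\sum_{t=1}^Tf_t(x)\le L^\star+2. \tag{5}
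$$

**Parameters.** In every epoch $\sqrt{mV}\ge C+m$, so $V\ge\max\{1,4C\}$. The reports in an epoch sum to at most $V+1$. With sums taken over one epoch, we thus have

$$
\eta G\le\frac1{64},\qquad GC\le\frac\beta{64},\qquad \eta^2G^2V=\frac m{4096},\qquad \sum_t\tilde y_t\le2V,\qquad\sum_ty_t\le3V. \tag{6}
$$

We also use a standard concentration inequality.

**Lemma B.1.** *Let $a_t\in[-\frac12,\frac12]$ be determined by the end of round $t$. With probability at least $1-e^{-m}$, for all $n\le T$,*

$$
\sum_{t\le n}(a_t-\mathbb E_ta_t)\le\sum_{t\le n}a_t^2+m .
$$

*Proof.* For $|a|\le\frac12$ we have $e^{a-a^2}\le1+a$. Hence $\mathbb E_te^{a_t-a_t^2}\le e^{\mathbb E_ta_t}$, and $\exp\big(\sum_{t\le n}(a_t-\mathbb E_ta_t-a_t^2)\big)$ is a nonnegative supermartingale starting at one. Apply Ville's maximal inequality. ∎

### B.2 Proof of Lemma 3.1

If $A\preceq A'$, then $r^A\le r^{A'}$, and so $\mathcal T_p(A)\preceq\mathcal T_p(A')$. Since $\mathcal T_p(B)\preceq B$, the iterates decrease, and each satisfies $\mathcal T_p(A)\preceq A\preceq B$. They are bounded below by $\mathcal T_p(0)\succ0$. By continuity they converge to a fixed point $A_\infty\succ0$.

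Multiply the identity $A_\infty^{-1}=\mathbb E_p[\mathbf x\mathbf x^\top/r_x^{A_\infty}]$ by $A_\infty$ and take traces. This gives

$$
\mathbb E_p\big[\|\mathbf x\|_{A_\infty}^2/r_x^{A_\infty}\big]=d+1 .
$$

For every $A$ we have $r_x^A\le D+\|\mathbf x\|_A^2/r_x^A$. Thus $\mathbb E_p[r_x^{A_\infty}]\le D+d+1<2D$, and the iteration stops after finitely many steps.

Let $A$ be the final iterate. Since $A\preceq B$, we have $D\le r_x\le\rho_x$. Let $P=[\,I\;\;{-\mu}\,]\in\mathbb R^{d\times(d+1)}$, so that $P\mathbf x=x-\mu$. Then $M=P\,\mathcal T_p(A)^{-1}P^\top\succeq PA^{-1}P^\top$. For every $a\in\mathbb R^d$,

$$
\langle a,x-\mu\rangle=\langle P^\top a,\mathbf x\rangle\le\|P^\top a\|_{A^{-1}}\|\mathbf x\|_A\le\|a\|_M\,r_x .
$$

This means $\|x-\mu\|_{M^{-1}}\le r_x$. ∎

### B.3 Proof of Lemma 3.2

We may assume that $F$ is smooth with bounded Hessian. Indeed, convolution with a narrow Gaussian preserves the hypotheses, and all terms of the claim converge as its width tends to zero.

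Let $\varphi(a)=\mathbb EF(a+Z)$. Gaussian integration by parts gives $\nabla\varphi(0)=g$ and $\nabla^2\varphi(0)=H\succeq0$. It also gives, for every $a$ and every unit vector $e$,

$$
e^\top\nabla^2\varphi(a)e=\mathbb E\big[\langle\nabla F(a+Z),e\rangle\langle Z,e\rangle\big]\le\Lambda .
$$

Put $\epsilon=\Lambda e^{-\omega^2/2}$. We first show that whenever $\|a\|\le1/(2\omega)$,

$$
\tfrac12(H-\epsilon I)\preceq\nabla^2\varphi(a)\preceq2H+\epsilon I. \tag{7}
$$

This is clear for $a=0$. Otherwise let $\hat a=a/\|a\|$, fix a unit vector $e$, and put $h(z)=e^\top\nabla^2F(z)e\ge0$. When $\langle\hat a,Z\rangle\ge-\omega$, the density ratio $e^{\langle a,Z\rangle-\|a\|^2/2}$ is at least $e^{-5/8}\ge\frac12$. Therefore

$$
e^\top\nabla^2\varphi(a)e=\mathbb E\big[h(Z)e^{\langle a,Z\rangle-\|a\|^2/2}\big]\ge\tfrac12\Big(e^\top He-\mathbb E\big[h(Z)\mathbb 1\{\langle\hat a,Z\rangle<-\omega\}\big]\Big).
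$$

The indicator is at most $e^{-\omega\langle\hat a,Z\rangle-\omega^2}$. So the last expectation is at most $e^{-\omega^2/2}\,e^\top\nabla^2\varphi(-\omega\hat a)e\le\epsilon$. This proves the left half of (7). Exchanging the roles of $0$ and $a$ proves the right half.

Now take $a=\lambda v$. By convexity,

$$
F(v)\ge F(a+Z)+\langle\nabla F(a+Z),v-a-Z\rangle .
$$

Taking expectations and integrating by parts,

$$
F(v)\ge\varphi(a)+(1-\lambda)\langle\nabla\varphi(a),v\rangle-\operatorname{tr}\nabla^2\varphi(a).
$$

By convexity of $\varphi$ and by (7), the three terms satisfy

$$
\begin{aligned}
\varphi(a)&\ge\varphi(0)+\lambda\langle g,v\rangle,\\
\langle\nabla\varphi(a),v\rangle&=\langle g,v\rangle+\int_0^\lambda v^\top\nabla^2\varphi(sv)v\,ds\ \ge\ \langle g,v\rangle+\frac\lambda2\big(v^\top Hv-\epsilon\|v\|^2\big),\\
\operatorname{tr}\nabla^2\varphi(a)&\le2\operatorname{tr}H+\epsilon d .
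\end{aligned}
$$

Combine these using $1-\lambda\ge\frac12$, $H\succeq0$ and $\lambda\|v\|\le1$. ∎

### B.4 Proof of Lemma 3.3

**Feasibility.** Put $c_x=\lambda_x\zeta_x/8$ and $\bar c=\mathbb E_p[c_x]$. By (4), $|c_x|\le1/16$. Hence

$$
X_t=\sum_xp_x(1+c_x-\bar c)\,x
$$

is a convex combination of points of $\mathcal N\subset\Omega'$.

**Range.** By (4),

$$
|k_x|\le\omega\|v_x\|+\frac{\lambda_x}4\omega^2\|v_x\|^2\le\frac98\,\omega\|v_x\|\le18\omega^2r_x .
$$

The mean of $r$ under $p$ is at most $2D\le2r_x$. So $|\bar k_{t,x}|\le54\omega^2r_x=Gr_x$.

**The mean without clipping.** All expectations below are conditional, as in $\mathbb E_t$. Let $F(z)=f_t^{\rm ext}(\mu+\Sigma^{1/2}z)$. Since $\|x-\mu\|\le2d$, the operator norm of $\Sigma^{1/2}$ is at most $d$, so $F$ is $dT$-Lipschitz. Also $F(v_x)=f_t(x)$.

Let $k_x^0$ be $k_x$ with $\langle v_x,Z\rangle$ in place of $\zeta_x$. With $g$ and $H$ as in Lemma 3.2,

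$$
Q_x:=\mathbb E[F(Z)k_x^0]=\langle g,v_x\rangle+\frac{\lambda_x}4v_x^\top Hv_x .
$$

By (4), the mean of $Q$ under $p$ is $\bar Q=2\operatorname{tr}H$. Put $\bar v=16\omega\bar\rho$, which is at least $d$ and at least every $\|v_x\|$. Lemma 3.2 gives

$$
Q_x-\bar Q\le f_t(x)-\mathbb EF(Z)+2dT\bar v\,e^{-\omega^2/2}. \tag{8}
$$

**The effect of clipping.** For a standard normal variable $\xi$, define $\tau\geq 0$ by $\tau^2=\mathbb E[(1+\xi^2)^2\mathbb 1\{|\xi|>\omega\}]$. We have $\mathbb E(1+\xi^2)^4=188$ and $\Pr(|\xi|>\omega)\le2e^{-\omega^2/2}$. Cauchy–Schwarz therefore gives $\tau\le5e^{-\omega^2/8}$.

For fixed $x$, write $\langle v_x,Z\rangle=\|v_x\|\xi$. Using $\lambda_x\|v_x\|\le\frac12$,

$$
|k_x-k_x^0|\le\|v_x\|(1+\xi^2)\mathbb 1\{|\xi|>\omega\},\qquad \|k_x^0\|_{L^2}\le2\|v_x\| .
$$

By (4), $\frac18\mathbb E_p[\lambda_x\langle v_x,Z\rangle(x-\mu)]=\Sigma^{1/2}Z$. Hence

$$
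X_t-\mu-\Sigma^{1/2}Z=\tfrac18\,\mathbb E_p\big[\lambda_x(\zeta_x-\langle v_x,Z\rangle)(x-\mu)\big].
$$

By Minkowski's inequality, this vector has $L^2$ norm at most $\frac18\mathbb E_p[\lambda_x\|v_x\|]\cdot\tau\cdot2d\le d\tau$. It follows that $\|f_t(X_t)-F(Z)\|_{L^2}\le dT\tau$.

Since $\mathbb E[y_tk_x]=\mathbb E[f_t(X_t)k_x]$ and $0\le f_t\le1$,

$$
\big|\mathbb E[y_tk_x]-Q_x\big|\le\mathbb E|k_x-k_x^0|+\|f_t(X_t)-F(Z)\|_{L^2}\|k_x^0\|_{L^2}\le3dT\tau\bar v .
$$

Apply this bound to $x$ and to the average under $p$. Together with (8) and $|\mathbb EF(Z)-\mathbb Ef_t(X_t)|\le dT\tau$, it gives

$$
\mathbb E[y_t\bar k_{t,x}]\le f_t(x)-\mathbb Ef_t(X_t)+37\,dT\bar v\,e^{-\omega^2/8}.
$$

Finally, $\omega e^{-\omega^2/16}\le2$. So the last term is at most $1200\,dT\bar\rho\,e^{-\omega^2/16}=1/T$. ∎

### B.5 Proof of Lemma 3.4

**Initial value.** Initially $\rho_x\le\sqrt{d^2+D^2}\le1.01D$. By Lemma 2.1(a), $\Phi\ge-2.02\,\beta D$.

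**Loss updates.** The vector $\ell_x=\tilde y_t\bar k_{t,x}$ has mean zero under $p$, and $|\ell_x|\le\tilde y_tGr_x\le G\rho_x$. Hence

$$
\Delta=4\eta\,\mathbb E_p[\ell_x^2/\rho_x]\le4\eta G^2\tilde y_t\,\mathbb E_p[r_x]\le8\eta G^2D\tilde y_t .
$$

Both conditions of Lemma 2.1(b) hold, because $\eta G\le1/64$ and $\rho_x\ge D$. By (6), the loss updates of an epoch lower $\Phi$ by at most $16\eta G^2DV=\beta D/256$ in total.

**Raises.** A raise has the form in Lemma 2.1(c), with $\gamma_x=\langle z,\mathbf x\rangle^2/\rho_x^2$. By Cauchy–Schwarz and (2), $\gamma_x\le1$ and $\mathbb E_p[\rho_x\gamma_x]\le1$. Before the raise,

$$
18\le D\le\rho_x\le\bar\rho\le e^{2m}/|\mathcal N| .
$$

So each raise lowers $\Phi$ by at most $36\beta/m$.

After any raise, all scales are at most $2\bar\rho$. The squared scales of the points $\pm e_i/2$ sum to $B_{ii}/2+2B_{d+1,d+1}$. Thus every diagonal entry of $B$ is at most $(4\bar\rho)^2$, and Hadamard's inequality gives $\det B\le(4\bar\rho)^{2(d+1)}$.

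Initially $\det B\ge1$, and each raise multiplies it by $1+1/m\ge e^{1/(2m)}$. An epoch therefore contains at most $4m(d+1)\ln(4\bar\rho)$ raises. In particular, the loop in Step 1 always terminates. The raises cost at most

$$
144\beta(d+1)\ln(4\bar\rho)=16\beta D\ln(4\bar\rho).
$$

Adding the three contributions and using $\ln(4\bar\rho)\ge3$ proves the lemma. ∎

### B.6 Proof of Theorem 3.5

Write $\bar f_t=\mathbb E_t[f_t(X_t)]=\mathbb E_t[y_t]$. Let $\rho_{t,x}$ be the scale of $x$ after Step 1 of round $t$. It is determined by the history before that round.

**The good event.** We apply Lemma B.1 to three families of sequences.

- For each epoch index, each $x\in\mathcal N$, and each power of two $q\in[2,4\bar\rho]$, take
$$a_t=\frac{16\eta}q\,y_t\bar k_{t,x}\,\mathbb 1\{\rho_{t,x}\le q\}$$
in the rounds of that epoch played before any abort, and $a_t=0$ otherwise. By Lemma 3.3 and (6), $|a_t|\le16\eta Gy_t\le\frac14$.
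- Take $a_t=y_t/2$.
- For each $j=1,\dots,T$, take $a_t=2^{-j}f_t(X_t)$.

There are at most $T|\mathcal N|\log_2(4\bar\rho)+T+1\le T|\mathcal N|\bar\rho$ sequences. By the choice of $m$, all the resulting inequalities hold with probability at least $1-\delta$. We work on this event.

**One epoch.** Fix any moment of an epoch. Let $L$ and $\rho$ be the current values, and let $\mathcal I$ be the set of rounds completed so far in this epoch.

Fix $x\in\mathcal N$, and choose the power of two $q$ with $\rho_x\le q<2\rho_x$. Scales only grow within an epoch, so $\rho_{t,x}\le q$ for all $t\in\mathcal I$. The first family and (6) give

$$
\sum_{t\in\mathcal I}\big(y_t\bar k_{t,x}-\mathbb E_t[y_t\bar k_{t,x}]\big)\le\frac q{16\eta}\big(256\eta^2G^2\cdot3V+m\big)\le\frac{q\beta}8\le\frac{\beta\rho_x}4 .
$$

The effect of corruption is bounded deterministically:

$$
\sum_{t\in\mathcal I}(\tilde y_t-y_t)\bar k_{t,x}\le GC\rho_x\le\frac{\beta\rho_x}4 .
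$$

Together with Lemma 3.3, these bounds yield

$$
L_x\le\sum_{t\in\mathcal I}\big(f_t(x)-\bar f_t\big)+\frac{|\mathcal I|}T+\frac{\beta\rho_x}2 .
$$

On the other hand, $L_x\ge\beta\rho_x-R$ by Lemmas 2.1(a) and 3.4. Therefore

$$
\sum_{t\in\mathcal I}\big(\bar f_t-f_t(x)\big)\le R+\frac{|\mathcal I|}T-\frac{\beta\rho_x}2. \tag{9}
$$

**The algorithm does not abort.** The left side of (9) is at least $-T$. Since $\ln(4\bar\rho)\le DT$,

$$
\rho_x\le\frac{2(R+T+1)}\beta\le34D\ln(4\bar\rho)+T\le35D^2T<\bar\rho .
$$

This holds for every $x$ after every raise, so no abort occurs.

**Summing over epochs.** Put

$$
\bar J=\sum_{t=1}^T\bar f_t,\qquad J=\sum_{t=1}^Tf_t(X_t),\qquad \tilde Y=\sum_{t=1}^T\tilde y_t,\qquad \alpha=d\iota^2 .
$$

In each epoch, $R=O(\alpha\sqrt{mV})$. The values of $V$ double, and the last one is at most $\max\{(C+m)^2/m,\,2\tilde Y\}$. Sum (9) over the epochs, with $x$ the minimizer in (5). This gives

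$$
\bar J-L^\star=O\Big(\alpha\big(\sqrt{m\tilde Y}+C+m\big)\Big). \tag{10}
$$

The third family gives $J-\bar J\le2^{-j}J+2^jm$ for every $j\le T$. If $J>4m$, choose $j$ with $\frac12\sqrt{m/J}<2^{-j}\le\sqrt{m/J}$. If $J\le4m$, use $J-\bar J\le J$. In both cases,

$$
J-\bar J\le3\sqrt{mJ}+4m. \tag{11}
$$

**The worst-case bound.** Since $\tilde Y\le T$ and $J\le T$, inequalities (10) and (11) give $\mathrm{Reg}=O(\alpha(\sqrt{mT}+C+m))$. If $m\le T$, then $m\le\sqrt{mT}$. Otherwise $\mathrm{Reg}\le T\le\sqrt{mT}$ trivially. This proves the first claim.

**The small-loss bound.** The second family gives $\sum_ty_t\le2\bar J+4m$, and so $\tilde Y\le2\bar J+4m+C$. Substituting into (10), for a universal constant $c$,

$$
\bar J-L^\star\le c\alpha\big(\sqrt{m\bar J}+C+m\big). \tag{12}
$$

By AM–GM, $\bar J\le2L^\star+2c\alpha(C+m)+c^2\alpha^2m$. A second use of AM–GM gives

$$
\sqrt{m\bar J}=O\big(\sqrt{mL^\star}+C+\alpha m\big).
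$$

Inequality (11) implies $J-\bar J=O(\sqrt{m\bar J}+m)$. Adding this to (12), we conclude that

$$
\mathrm{Reg}=J-L^\star=O\Big(\alpha\big(\sqrt{mL^\star}+C\big)+\alpha^2m\Big). \qquad ∎
$$

## C Omitted details for Section 4

### C.1 Proof of Theorem 4.2(a)

Let $n=\min\{T,\lfloor dC/2\rfloor\}$. Consider a reference run in which every report equals $1$. Since $\sum_iX_{t,i}\le1$, some coordinate $i$ has $\mathbb E\sum_{t\le n}X_{t,i}\le n/d$ in this run. By Markov's inequality, with probability at least $\frac12$,

$$
\sum_{t\le n}X_{t,i}\le2n/d\le C .
$$

Let $f_t(x)=1-x_i$ for all $t$, so that $L^\star=0$. The adversary reports $1$ whenever its remaining budget allows, at cost $X_{t,i}$, and reports the true loss otherwise. Couple this run with the reference run through the learner's coins. On the event above, the two runs agree for $n$ rounds, and $\mathrm{Reg}\ge n-2n/d\ge n/2$. ∎

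### C.2 Proof of Theorem 4.2(b)

Put $\kappa=\sqrt{2\ln(2T)/d}\le\frac12$ and $a=\varepsilon/(2\kappa^4)\le\frac18$. For a unit vector $\theta$, define

$$
h_\theta(x)=\sup_{y:\,\|y-\theta\|^2\ge1+\kappa^2}\big(2\langle x,y\rangle-\|y\|^2\big)=\|x\|^2-\Big(\sqrt{1+\kappa^2}-\|x-\theta\|\Big)_+^2 .
$$

The first expression shows that $h_\theta$ is convex. The second shows that $h_\theta(\theta)=-\kappa^2$, and that $-\frac54\le h_\theta\le1$ on $\Omega$.

Let $S_\theta=\{x\in\Omega:\langle x,\theta\rangle\le\kappa\|x\|\}$. On this set, $\|x-\theta\|^2\ge\|x\|^2-2\kappa\|x\|+1\ge1-\kappa^2$. Hence, on $S_\theta$,

$$
0\le\|x\|^2-h_\theta(x)\le\Big(\sqrt{1+\kappa^2}-\sqrt{1-\kappa^2}\Big)^2\le2\kappa^4 .
$$

Define $g_\theta(x)=\frac12+a\|x\|^2$ on $S_\theta$, and $g_\theta(x)=\frac12+ah_\theta(x)$ elsewhere. This function is within $2a\kappa^4=\varepsilon$ of the convex function $\frac12+ah_\theta$, and both take values in $[0,1]$. Since $\theta\notin S_\theta$, we have $g_\theta(\theta)=\frac12-a\kappa^2$.

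Run the learner on the loss $\frac12+a\|x\|^2$, and draw $\theta$ independently and uniformly from the sphere. For any unit vector $e$, the spherical cap bound [1] states that

$$
\Pr(\langle e,\theta\rangle>\kappa)\le e^{-d\kappa^2/2}=\frac1{2T}.
$$

So all $T$ actions lie in $S_\theta$ with probability at least $\frac12$. By averaging, the same holds for some fixed $\theta$.

On that event, the run on $g_\theta$ with the same coins is identical, and every round has loss at least $\frac12$. The regret is then at least

$$
a\kappa^2T=\frac{\varepsilon T}{2\kappa^2}\ge\frac{d\varepsilon T}{8\ln(2T)}. \qquad ∎
$$
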